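# Input–Output Compactness and Optimal Feedback Control of Systems of Evolution Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedback control systems governed by systems of evolution hemivariational inequalities in separable Hilbert spaces. The linear part consists of an arbitrary $C_0$-semigroup with bounded input and output operators. The nonlinear terms satisfy measurability and Cesari-type conditions and have linear growth with an integrable coefficient. Feasible pairs exist if the input–output operator of the linear part is compact on some time interval, however short. If it is compact on the whole horizon, optimal pairs exist for integral costs that are bounded below and satisfy a Cesari condition. When the control space is a separable Hilbert space, each compactness condition is also necessary for its conclusion to hold for all such data.

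*2020 Mathematics Subject Classification.* 49J27; 49J52; 34G25; 93B52.

*Keywords.* Feedback control, hemivariational inequalities, feasible pairs, input–output operator, noncompact semigroups.

## 1. Introduction

Hemivariational inequalities describe nonmonotone, multivalued laws that derive from nonsmooth potentials. When the control of such a system is constrained by a multivalued feedback law, even the existence of a state–control pair requires proof. Li and Yong [12] treated this question for semilinear equations. Huang, Liu and Zeng [10] treated it for one hemivariational inequality, and Lu, Liu and Zhao [13] included delays.

Ceng, Liu, Yao and Yao [4] considered, for $i=1,2$, the system
$$
\begin{cases}
\langle -x_i'+A_ix_i+B_iu_i,v_i\rangle+J_i^\circ(t,x_1,x_2;v_i)\ge0\quad\text{for all }v_i\in V_i,\\
u_i(t)\in\mathcal U_i(t,x_1(t),x_2(t)),\qquad x_i(0)=x_i^0,
\end{cases}\tag{1}
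$$
where $J_i^\circ$ is a partial Clarke derivative. Their main result [4, Theorem 3.14] gives a feasible pair when the semigroups are compact and $J$ is a function of $(t,x_1)$ plus a function of $(t,x_2)$.

Compactness of the semigroup is a classical assumption [15]. It is known to be dispensable when the nonlinearity is more regular. One can assume a Lipschitz condition for a measure of noncompactness [11], continuity properties in the weak topology [1, 2, 5], or monotonicity together with passivity [9]. Some assumption is needed, because Peano's theorem fails in infinite dimensions [7, 8, 16]. Our aim is to determine which linear parts guarantee existence without such extra regularity.

Let $I=[0,T]$. Let $V,Y_1,\dots,Y_N$ be real separable Hilbert spaces, put $Y=Y_1\times\dots\times Y_N$, and let $U$ be a real reflexive Banach space. Let $A$ generate a $C_0$-semigroup $S(t)$ on $V$, and let $B:U\to V$, $G:Y\to V$ and $C:V\to Y$ be bounded linear operators. We consider
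$$
\begin{cases}
\langle -x'+Ax+Bu,v\rangle+\sum_{i=1}^N J_i^\circ\big(t,Cx;(G^*v)_i\big)\ge0\quad\text{for all }v\in V,\\
u(t)\in\mathcal U(t,Cx(t)),\qquad x(0)=x^0.
\end{cases}\tag{2}
$$
System (1) is the case $N=2$, $Y=V$, $C=G=\mathrm{Id}$, with diagonal $A$ and $B$. The input–output operator of (2) is
$$
\mathbb F(u,f)(t)=\int_0^tCS(t-s)\big(Bu(s)+Gf(s)\big)\,ds .
$$

We call $(J,\mathcal U)$ admissible if it satisfies the measurability, growth and closedness conditions of Section 3. These are weaker than the conditions in [4] and allow coupled potentials. We prove the following.

* If $\mathbb F$ is compact on $L^2(0,\delta)$ for some $\delta>0$, then (2) has a feasible pair on $I$ for all admissible data (Theorem 3.2). The converse holds when $U$ is a separable Hilbert space (Theorem 4.4).
* If $\mathbb F$ is compact on $L^2(0,T)$, then optimal pairs exist for all admissible data and all costs satisfying the lower bound and Cesari condition of Section 5. The converse again holds when $U$ is a separable Hilbert space (Theorem 5.1).

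The first condition is strictly weaker than the second. Both can hold when none of $S(t)$, $B$, $C$ and $CS(t)B$ is compact.

The sufficiency proofs use standard fixed point and lower closure methods [11, 12]. The main work is the necessity. Our counterexamples follow the principle of Yorke [16] and Godunov [7], in which a solution is forced to come from infinitely remote coordinates as $t\downarrow0$. Here the nonlinearity sees only the output, which solves a Volterra equation with a possibly oscillating or degenerate kernel, and in one case it must be a gradient. We handle this by compressing the kernel to a scalar one. That step adapts the convexity and compression arguments known for essential numerical ranges; see [14].

Section 2 contains preliminaries and models. Sections 3 and 4 treat feasible pairs, and Section 5 treats optimal pairs.

## 2. Preliminaries and Physical Models

Let $J(t,\cdot)$ be locally Lipschitz on $Y$. We write $J_i^\circ(t,y;z)$ and $\partial_iJ(t,y)$ for its Clarke derivative and subdifferential in the variable $y_i$, the other variables being fixed. The set $\partial_iJ(t,y)$ is nonempty, convex and weakly compact, and its support function is $J_i^\circ(t,y;\cdot)$ [6].

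A multimap $F$ from a metric space into a Banach space has the *Cesari property* at $z$ if
$$
\bigcap_{\varepsilon>0}\overline{\mathrm{co}}\,F(O_\varepsilon(z))=F(z),
$$
where $O_\varepsilon(z)$ is the open $\varepsilon$-ball about $z$. In that case $F(z)$ is closed and convex.

As in [4], solutions are understood in the mild sense.

**Definition 2.1.** A pair $(x,u)\in C(I,V)\times L^1(I,U)$ is *feasible* if there is $f\in L^1(I,Y)$ such that
$$
x(t)=S(t)x^0+\int_0^tS(t-s)\big(Bu(s)+Gf(s)\big)\,ds,\qquad t\in I,
$$
and $u(t)\in\mathcal U(t,Cx(t))$, $f_i(t)\in\partial_iJ(t,Cx(t))$ for a.e. $t$ and all $i$.

Put $W=U\times Y$ with the Euclidean product norm, and
$$
F(t,y)=\mathcal U(t,y)\times\prod_i\partial_iJ(t,y).
$$
Feasible pairs then correspond to solutions $w=(u,f)\in L^1(I,W)$ of
$$
w(t)\in F(t,y(t))\ \text{ a.e.},\qquad y=CS(\cdot)x^0+\mathbb Fw.\tag{3}
$$
We write
$$
K_B(t)=CS(t)B,\qquad K_G(t)=CS(t)G,\qquad K(t)(u,f)=K_B(t)u+K_G(t)f,
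$$
and fix $L>0$ with $\|K(t)\|\le L$ on $I$.

**Definition 2.2.** Let $0<\delta\le T$. A strongly continuous operator kernel $M$ is *$\delta$-compact* if
$$
(\mathbb F_Mw)(t)=\int_0^tM(t-s)w(s)\,ds
$$
defines a compact operator between the corresponding $L^2$ spaces over $(0,\delta)$.

This property passes to smaller $\delta$. The kernel $K$ has it exactly when both $K_B$ and $K_G$ do.

**Theorem 2.3** (Kakutani–Fan–Glicksberg). *Let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space. A multimap of $D$ into itself with closed graph and nonempty convex values has a fixed point.*

For measurable $E\subset I$ and $0\le\psi\in L^1(E)$, let
$$
D_\psi=\{w\in L^1(E,W):\|w(t)\|\le\psi(t)\text{ a.e.}\}.
$$

**Lemma 2.4.** *Let $W$ be reflexive.*

(i) *The set $D_\psi$ is convex and weakly compact.*

(ii) *Let $w_n\rightharpoonup w$ in $L^1(E,W)$. Suppose that, for a.e. $t$, $z_n(t)\to z(t)$, $w_n(t)\in\Gamma(t,z_n(t))$, and the multimap $\Gamma(t,\cdot)$ has the Cesari property at $z(t)$. Then $w(t)\in\Gamma(t,z(t))$ a.e.*

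(iii) *If $K$ is $\delta$-compact, $E=(0,\delta)$ and $w_n\rightharpoonup w$ in $D_\psi$, then $\mathbb Fw_n\to\mathbb Fw$ in $L^2(0,\delta;Y)$.*

*Proof.* (i) The set $\{v:\|v(t)\|\le\sqrt{\psi(t)}\text{ a.e.}\}$ is bounded, closed and convex in the reflexive space $L^2(E,W)$. Multiplication by $\sqrt\psi$ is a bounded operator into $L^1$ that maps it onto $D_\psi$.

(ii) By Mazur's theorem, suitable convex combinations of $\{w_k:k\ge n\}$ converge to $w$ a.e. Hence, for a.e. $t$, $w(t)\in\overline{\mathrm{co}}\,\Gamma(t,O_\varepsilon(z(t)))$ for every $\varepsilon>0$.

(iii) For fixed $m$, the functions $1_{\{\psi\le m\}}(w_n-w)$ tend weakly to zero in $L^2$, so their images tend to zero in norm. The images of the remaining parts are bounded pointwise by $2L\int_{\{\psi>m\}}\psi$, which tends to zero as $m\to\infty$. $\square$

We now give three classes of models.

**Example 2.5** (Heat and wave equations). If $K(t)$ is compact for a.e. $t$, then $K$ is $T$-compact. To see this, let $P_m$ be finite-rank orthogonal projections increasing to the identity of $Y$. Dominated convergence gives
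$$
\|\mathbb F-P_m\mathbb F\|\le\int_0^T\|(\mathrm{Id}-P_m)K(t)\|\,dt\to0.
$$
Each $P_m\mathbb F$ is compact, since it maps weakly null sequences to uniformly bounded, pointwise null sequences.

This covers all compact semigroups. It also covers the Dirichlet wave equation on a bounded domain $\Omega$ when the output is the displacement in $L^2(\Omega)$.

**Example 2.6** (Schrödinger equation with a local sensor). Let $V=U=L^2(\mathbb R^d,\mathbb C)$, viewed as a real space, and let $S(t)=e^{it\Delta}$. Let $C$ be restriction to a nonempty bounded open set, $B=\mathrm{Id}$ and $G=C^*$. None of $S(t)$, $B$, $C$, $K_B(t)$ is compact. Nevertheless $K$ is $T$-compact, which is a form of the familiar local smoothing effect.

Indeed, for $t>0$ the operator $K_G(t)$ has a bounded integral kernel on a bounded set, so $\mathbb F_{K_G}$ is compact by Example 2.5. The operator $\Psi x=CS(\cdot)x$ from $V$ to $L^2(I,Y)$ satisfies $\Psi\Psi^*=\mathbb F_{K_G}+\mathbb F_{K_G}^*$, so it is compact. Finally,
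$$
(\mathbb F_{K_B}u)(t)=CS(t)\int_0^tS(-s)u(s)\,ds.
$$
Replacing the upper limit by $h\lfloor t/h\rfloor$ gives a finite sum of compact operators, with an error of norm at most $\sqrt{hT}$.

**Example 2.7** (Transport with a distant sensor). Let $V=L^2(\mathbb R)$, $(S(t)x)(\xi)=x(\xi-t)$ and $G=0$. Let $B$ be extension by zero from $U=L^2(-1,0)$, and let $C$ be restriction to $(1,2)$. Take $T>1$. Since $K(t)=0$ for $t\le1$, the kernel is $1$-compact.

It is not $T$-compact. The weakly null inputs $\cos n(\xi-s)$ have outputs $m(t,\xi)\cos n(\xi-t)$, where
$$
m(t,\xi)=\big|\{s\in(0,t):-1<\xi-t+s<0\}\big|.
$$
Since $m>0$ for $1<\xi<\min\{t,2\}$, these outputs do not tend to zero in $L^2$.

## 3. The Existence of Feasible Pairs

We call $(J,\mathcal U)$ *admissible* if the following conditions hold for some $0\le\phi\in L^1(I)$.

(HJ1) $J(\cdot,y)$ is measurable for every $y\in Y$.

(HJ2) $J(t,\cdot)$ is locally Lipschitz for a.e. $t$.

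(HJ3′) For a.e. $t$, $\|\xi\|\le\phi(t)(1+\|y\|)$ for all $y$, $i$ and $\xi\in\partial_iJ(t,y)$.

(HJ4′) For a.e. $t$, the function $y\mapsto J_i^\circ(t,y;z)$ is upper semicontinuous for all $i$ and $z\in Y_i$.

(U0) $\mathcal U(\cdot,y)$ has a strongly measurable selection for every $y$.

(U1′) For a.e. $t$, $\|u\|\le\phi(t)(1+\|y\|)$ for all $y$ and $u\in\mathcal U(t,y)$.

(U2′) For a.e. $t$, $\mathcal U(t,\cdot)$ has the Cesari property on $Y$.

Our condition on the linear part is

(HC) $K$ is $\delta$-compact for some $\delta\in(0,T]$.

**Lemma 3.1.** *If $(J,\mathcal U)$ is admissible, then $F$ satisfies (U0), (U1′) and (U2′), with $\phi$ replaced by a constant multiple.*

*Proof.* The three properties pass to finite products, so it suffices to consider $\partial_iJ$. The growth bound is (HJ3′).

If $\xi\in\overline{\mathrm{co}}\,\partial_iJ(t,O_\varepsilon(y))$ for every $\varepsilon$, then (HJ4′) gives $\langle\xi,z\rangle\le J_i^\circ(t,y;z)$ for all $z$. This proves the Cesari property.

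The upper limit defining $J_i^\circ(t,y;z)$ can be taken over a countable dense set, so it is measurable in $t$. Hence so is
$$
\operatorname{dist}(\xi,\partial_iJ(t,y))=\sup_{\|z\|\le1}\big(\langle\xi,z\rangle-J_i^\circ(t,y;z)\big).
$$
The Kuratowski–Ryll-Nardzewski theorem gives a measurable selection. $\square$

From now on $\phi$ denotes the enlarged function.

**Theorem 3.2.** *If (HC) holds, then (2) has a feasible pair on $I$ for every admissible $(J,\mathcal U)$ and every $x^0\in V$. If $\phi\in L^2(I)$, then $u$ and $f$ are square integrable.*

*Proof.* Suppose that $\bar w$ solves (3) on $[0,a]$, where $0\le a<T$. It suffices to extend it to $[0,b]$, where $b=\min\{a+\delta,T\}$.

**Step 1.** *An invariant set.* For $t\in[a,b]$ put
$$
y_0(t)=CS(t)x^0+\int_0^aK(t-s)\bar w(s)\,ds,\qquad
\rho(t)=(1+\|y_0\|_\infty)\exp\Big(L\int_a^t\phi\Big),
$$
and let $\psi=\phi\rho$. For $w\in D_\psi\subset L^1(a,b;W)$, the function
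$$
y_w(t)=y_0(t)+\int_a^tK(t-s)w(s)\,ds
$$
is continuous and satisfies $1+\|y_w(t)\|\le\rho(t)$. Hence the set $\mathcal P(w)$ of strongly measurable selections of $F(\cdot,y_w(\cdot))$ is a convex subset of $D_\psi$.

**Step 2.** *$\mathcal P(w)$ is nonempty.* Approximate $y_w$ uniformly by step functions $z_n$. By Lemma 3.1, each $F(\cdot,z_n(\cdot))$ has a strongly measurable selection, and these selections have a common integrable bound. By Lemma 2.4(i) and (ii), a subsequence converges weakly to an element of $\mathcal P(w)$.

**Step 3.** *The graph of $\mathcal P$ is weakly closed.* Let $v_n\in\mathcal P(w_n)$ with $w_n\rightharpoonup w$ and $v_n\rightharpoonup v$. By Lemma 2.4(iii), translated to $(a,b)$, a subsequence of $y_{w_n}$ converges to $y_w$ a.e. Lemma 2.4(ii) gives $v\in\mathcal P(w)$. The graph is therefore weakly sequentially compact, and so weakly compact by the Eberlein–Šmulian theorem.

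Theorem 2.3 gives a fixed point of $\mathcal P$, which extends $\bar w$. The last assertion follows from the growth bound and the continuity of $y$. $\square$

**Remark 3.3.** Theorem 3.2 contains Theorems 3.11 and 3.14 of [4].

(a) Compact semigroups satisfy (HC) by Example 2.5. The additional linear parts allowed by (HC) come from the operators $C$, $B$ and $G$, as in Examples 2.6 and 2.7.

(b) Condition (HJ4) of [4] says that $J(t,y)=\sum_ij_i(t,y_i)$. It implies (HJ4′), because Clarke derivatives are upper semicontinuous [6]. Condition (HJ4′) also holds in the following coupled cases:

* $J(t,\cdot)$ is Clarke regular, since $J_i^\circ$ is then a restriction of the full Clarke derivative;
* $J(t,\cdot)$ is separately convex, since $J_i^\circ$ is then an infimum of continuous difference quotients;
* $-J$ is of one of these two types.

(c) The proof in [4] uses the Cesari property of $\mathcal U$ jointly in $(t,y)$, for a.e. $t$. This implies (U2′). Together with (U1′), it also implies (U0). Indeed, fix $y$ and $m$, and remove the exceptional null set from $E=\{\phi\le m\}$. Choose finitely valued measurable $z_n:E\to E$ with $z_n(t)\to t$, and simple functions $w_n(t)\in\mathcal U(z_n(t),y)$. Lemma 2.4 gives a selection on $E$, and these sets exhaust $I$ up to a null set.

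**Example 3.4.** Condition (HJ4′) cannot be omitted. Take $V=Y=U=\mathbb R^2$, $N=2$, $A=0$, $B=G=C=\mathrm{Id}$ and $x^0=0$. Put $a=x_1+x_2$, $d=x_1-x_2$ and
$$
J(x)=\frac{x_1x_2}{|x|},\quad J(0)=0,\qquad
\mathcal U(x)=\big\{(\tfrac14-s,-\tfrac14-s):s\in\mathrm{Sgn}\,a\big\},
$$
where $\mathrm{Sgn}\,0=[-1,1]$. Off the origin, $\nabla J=(x_2^3,x_1^3)/|x|^3$. At the origin both partial subdifferentials are $\{0\}$.

Along a solution, $a'=f_1+f_2-2s$ and $|f_1+f_2|\le1$, so $a\equiv0$. Then $d'=\frac12-\frac1{\sqrt2}\operatorname{sgn}d$ wherever $d\ne0$, so $d\equiv0$. But $x\equiv0$ gives $d'=\frac12$. Thus there is no feasible pair.

## 4. The Necessity of the Compactness Condition

Let $\triangle=\{(t,s):0\le s\le t\le T\}$. We first show that a noncompact kernel contains infinitely many almost independent copies of one scalar kernel.

**Lemma 4.1.** *Let $H$ be a separable Hilbert space. Let $M:I\to\mathcal L(H)$ and $M^*$ be strongly continuous, with $\|M(t)\|\le L$. Let $D\subset(0,T]$ be nonempty and countable, and suppose that $M$ is $\delta$-compact for no $\delta\in D$. Then there is a Borel function $\kappa:I\to[-L,L]$ with the following properties.*

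(i) *For each $\delta\in D$, $\kappa$ is not a.e. zero on $(0,\delta)$.*

(ii) *For every sequence $\varepsilon_n>0$ there are continuous functions $\zeta_k:I\to H$, with values in the unit balls of mutually orthogonal finite-dimensional subspaces, such that*
$$
\omega_n(t,s):=\sum_{j,k\ge n}\big|\langle M(t-s)\zeta_k(s),\zeta_j(t)\rangle-1_{\{j=k\}}\kappa(t-s)\big|
$$
*satisfies $\iint_\triangle\omega_n\le\varepsilon_n$ for all $n\ge1$.*

*Proof.* The space $H$ is necessarily infinite-dimensional. Fix an orthonormal basis $(h_j)$, and let $Q_m$ be the orthogonal projection onto the closed span of $\{h_j:j>m\}$. An *$m$-path* is a continuous function from $I$ into the unit ball of the span of finitely many $h_j$ with $j>m$. For two paths put
$$
[\zeta,\zeta'](t,s)=\langle M(t-s)\zeta'(s),\zeta(t)\rangle .
$$
For a fixed path $\zeta$, the vectors $M(t-s)\zeta(s)$ and $M(t-s)^*\zeta(t)$ form a compact set, on which $Q_m\to0$ uniformly. Hence
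$$
\sup_{\zeta'\text{ an }m\text{-path}}\big(\|[\zeta,\zeta']\|_\infty+\|[\zeta',\zeta]\|_\infty\big)\to0\qquad(m\to\infty).\tag{4}
$$
Let $\mathcal E$ be the intersection over $m$ of the norm closures in $L^2(\triangle)$ of the sets $\{[\zeta,\zeta]:\zeta\text{ an }m\text{-path}\}$. It is closed, and its elements are bounded by $L$ a.e.

**Step 1.** *The set $\mathcal E$ is convex. If $\zeta_j$ is an $m_j$-path, $m_j\to\infty$ and $[\zeta_j,\zeta_j]\rightharpoonup k$ in $L^2(\triangle)$, then $k\in\mathcal E$.*

For the second assertion fix $m$ and $\varepsilon>0$. By (4), we can pass to a subsequence of $m$-paths that use disjoint sets of basis vectors and satisfy $\|[\zeta_j,\zeta_l]\|_\infty\le\varepsilon2^{-j-l}$ for $j\ne l$. By Mazur's theorem, some finite convex combination $\sum\lambda_j[\zeta_j,\zeta_j]$ lies within $\varepsilon$ of $k$. Then $\zeta=\sum\sqrt{\lambda_j}\,\zeta_j$ is an $m$-path, and
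$$
\Big\|[\zeta,\zeta]-\sum\lambda_j[\zeta_j,\zeta_j]\Big\|_\infty\le\varepsilon .
$$
Thus $k\in\mathcal E$.

For convexity, let $k,k'\in\mathcal E$. Approximate $k$ using an $m$-path $\zeta$, and then $k'$ using an $m'$-path $\zeta'$ with $m'$ large. By (4), the $m$-path $\sqrt\lambda\,\zeta+\sqrt{1-\lambda}\,\zeta'$ gives an approximation of $\lambda k+(1-\lambda)k'$.

**Step 2.** *For each $\delta\in D$, the set $\mathcal E$ contains a function $\kappa_\delta(t-s)$ with $\kappa_\delta$ not a.e. zero on $(0,\delta)$.*

The kernel $M-Q_mMQ_m$ is bounded and has rank at most $2m$, so it defines a Hilbert–Schmidt operator. Since $\mathbb F_M$ is not compact on $L^2(0,\delta;H)$, the norms of $Q_m\mathbb F_MQ_m$ on that space are bounded away from zero. By Plancherel's theorem, the same holds for
$$
\sup_{\tau\in\mathbb R}\Big\|Q_m\int_0^\delta e^{-i\tau t}M(t)\,dt\;Q_m\Big\|,
$$
where the integral is taken strongly on the complexification of $H$.

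On a complex Hilbert space the numerical radius is at least half the norm. So there are $c>0$, real numbers $\tau_m$, and complex unit vectors $v_m$ in the span of finitely many $h_j$, $j>m$, such that
$$
g_m(t)=e^{-i\tau_mt}\langle M(t)v_m,v_m\rangle\qquad\text{satisfies}\qquad\Big|\int_0^\delta g_m\Big|\ge c .
$$
Along a subsequence, $g_m\rightharpoonup g$ in $L^2(I,\mathbb C)$, and $g$ is not a.e. zero on $(0,\delta)$. We may assume the same of $\operatorname{Re}g$. Otherwise we replace $\tau_m$ by $\tau_m+1/T$, and the new real part on $(0,\delta)$ is $\sin(t/T)\operatorname{Im}g(t)$.

The $m$-paths $\zeta_m(t)=\operatorname{Re}(e^{i\tau_mt}v_m)$ and $\zeta_m'(t)=\operatorname{Im}(e^{i\tau_mt}v_m)$ satisfy
$$
[\zeta_m,\zeta_m](t,s)+[\zeta_m',\zeta_m'](t,s)=\operatorname{Re}g_m(t-s).
$$
Along a further subsequence both terms on the left converge weakly. By Step 1, their limits and the average of these limits lie in $\mathcal E$. We take $\kappa_\delta=\frac12\operatorname{Re}g$.

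**Step 3.** *Choice of $\kappa$ and $\zeta_k$.* The set
$$
\mathcal E_0=\{\kappa\in L^2(I):\kappa(t-s)\in\mathcal E\}
$$
is nonempty, closed and convex. For $\delta\in D$, its elements that vanish a.e. on $(0,\delta)$ form a closed subset. This subset has empty relative interior, as the convex combinations $(1-\lambda)\kappa+\lambda\kappa_\delta$ show. Baire's theorem gives $\kappa\in\mathcal E_0$ satisfying (i).

Now choose paths $\zeta_k$ successively, using disjoint sets of basis vectors. By (4) and the definition of $\mathcal E$, we can arrange that
$$
\|[\zeta_k,\zeta_k]-\kappa(t-s)\|_{L^1}+\sum_{j<k}\big(\|[\zeta_j,\zeta_k]\|_{L^1}+\|[\zeta_k,\zeta_j]\|_{L^1}\big)\le2^{-k}\min_{n\le k}\varepsilon_n .
$$
Summing over $k\ge n$ proves (ii). $\square$

The function $\kappa$ may oscillate near zero. We next select times at which this causes only small errors.

Suppose that $\kappa:I\to[-L,L]$ is Borel and is not a.e. zero on any interval $(0,\delta)$. Choose Lebesgue points $d_n\in(0,2^{-n-1}T)$ with $c_n:=\kappa(d_n)\ne0$, and put $t_n=\sum_{m\ge n}d_m$. Fix disjoint open intervals $I_n\subset(0,T)$ with $t_n\in I_n$. Then $I_{n+1}$ lies to the left of $I_n$, and the intervals accumulate at $0$.

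**Lemma 4.2.** *In this situation, let $\eta_n>0$ be given. There are continuous probability densities $p_n$, supported in $I_n$, and signs $\sigma_n\in\{-1,1\}$ such that*
$$
\iint p_n(t)p_{n+1}(s)\,|\kappa(t-s)-c_n|\,ds\,dt\le\eta_n,\tag{5}
$$
$$
\iint_{s<t}p_n(t)p_n(s)\,\big(\sigma_n\kappa(t-s)\big)^-\,ds\,dt\le\eta_n .\tag{6}
$$

*Proof.* Choose integers $m_n\ge2L/\eta_n$. By Ramsey's theorem there is $m_n'$ such that every two-colouring of the pairs of an $m_n'$-point set has a monochromatic $m_n$-point subset.

Let $\Lambda_n$ be the set of Lebesgue points $d$ of $\kappa$ with $|\kappa(d)-c_n|\le\eta_n/2$. It has density one at $d_n=t_n-t_{n+1}$.

For each $n$, draw a group of $m_n'$ points uniformly from $[t_n-r_n,t_n+r_n]\subset I_n$, all draws being independent. Put $r=\max\{r_n,r_{n+1}\}$. The difference of a point in group $n$ and a point in group $n+1$ lies in $[d_n-2r,d_n+2r]$ and has density at most $1/(2r)$. We can therefore choose the radii so small that each such difference misses $\Lambda_n$ with probability at most $2^{-n-1}/(m_n'm_{n+1}')$.

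With probability at least $1/2$, all these differences lie in their sets $\Lambda_n$. Almost surely, the points of each group are distinct and their positive differences are Lebesgue points. Fix an outcome with both properties. Ramsey's theorem gives an $m_n$-point subset $X_n$ of group $n$ and a sign $\sigma_n$ such that
$$
\sigma_n\kappa(a-a')\ge0\qquad\text{for }a>a'\text{ in }X_n.
$$

Let $p_n$ be the average over $a\in X_n$ of the tent densities $l_n^{-1}(1-|t-a|/l_n)^+$. We take $l_n$ so small that the tents are disjoint and supported in $I_n$.

Suppose that $t$ and $s$ have independent tent distributions centred at $a$ and $a'$, and let $l$ be the larger half-width. Then $t-s$ lies within $2l$ of $a-a'$ and has density at most $1/l$. If $a-a'$ is a Lebesgue point, the mean of $|\kappa(t-s)-\kappa(a-a')|$ therefore tends to zero with $l$.

Choose the $l_n$ so that this mean is at most $\eta_n/2$ for all pairs in $X_n\times X_{n+1}$ and all pairs $a>a'$ in $X_n$. This puts finitely many upper bounds on each $l_n$, and it gives (5). It also gives (6), because pairs $(t,s)$ in the same tent contribute at most $L/m_n\le\eta_n/2$. $\square$

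**Theorem 4.3.** *Let $x^0=0$.*

(a) *Let $U$ be a separable Hilbert space, and suppose that $K_B$ is $\delta$-compact for no $\delta$. Then there is a bounded continuous map $\Phi:I\times Y\to U$ such that (2), with $J=0$ and $\mathcal U=\{\Phi\}$, has no feasible pair on any interval $[0,\delta]$.*

(b) *Suppose that $K_G$ is $\delta$-compact for no $\delta$. Then there is a potential $J$ such that (2), with $\mathcal U=\{0\}$, has no feasible pair on any interval $[0,\delta]$. This $J$ is measurable in $t$ and of class $C^1$ in $y$. For each $t$ it is convex or concave, and $\|\nabla J(t,y)\|\le\phi(t)$ for some $\phi\in L^1(I)$.*

*Proof.* We treat the two cases together.

**Step 1.** *Reduction to a scalar kernel.* In case (a), put $\tilde K=K_B$, $H=U\times Y$ and $M(t)(u,y)=(0,K_B(t)u)$. In case (b), put $\tilde K=M=K_G$ and $H=Y$. In both cases $M^*$ is strongly continuous, because $S^*$ is.

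Lemma 4.1 with $D=\{T/j:j\ge1\}$ gives $\kappa$. Fix $c_n$ and $I_n$ as above. The numbers $\varepsilon_n$, and hence the paths $\zeta_k$, will be chosen in Step 2.

Let $(e_k)$ be the standard basis of $\ell^2$, and let $\Pi_n$ be the orthogonal projection onto the closed span of $\{e_k:k\ge n\}$. We define operators $E_n(t)$ and $R_n(t)$ on $\ell^2$, and a function $\kappa^0$.

* In case (a), $E_n(t)e_k$ and $R_n(t)e_k$ are the $U$- and $Y$-components of $\zeta_{2k+r}(t)$, where $r\in\{0,1\}$ is the parity of $n$. We put $\kappa^0=0$.
* In case (b), $E_n(t)e_k=R_n(t)e_k=\zeta_k(t)$. We put $\kappa^0=\kappa$.

The paths lie in mutually orthogonal subspaces. Hence these operators are contractions, and the series defining $E_n(t)\xi$ and $R_n(t)^*y$ converge uniformly in $t$. In particular, $E_n$ and $R_n^*$ are strongly continuous.

The norm of a matrix is at most the sum of the absolute values of its entries. Therefore
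$$
\begin{aligned}
\big\|\Pi_nR_{n+1}(t)^*\tilde K(t-s)E_{n+1}(s)\Pi_n-\kappa(t-s)\Pi_n\big\|&\le\omega_n(t,s),\\
\big\|\Pi_nR_{n+1}(t)^*\tilde K(t-s)E_n(s)\Pi_n-\kappa^0(t-s)\Pi_n\big\|&\le\omega_n(t,s).
\end{aligned}\tag{7}
$$

**Step 2.** *Choice of the parameters.* Put $\beta_n=2^{-n-3}$. For positive numbers $\mu_n$ define
$$
\gamma_n=\beta_n|c_n|\mu_{n+1},\qquad
\theta_n=\begin{cases}\beta_n\gamma_n&\text{in case (a)},\\[2pt]
(\beta_n\gamma_n)^2/(L\mu_n)&\text{in case (b)}.\end{cases}
$$
We require
$$
\mu_{n+1}\le\mu_n/2,\qquad 2L\mu_{n+2}\le\theta_n/4 .\tag{8}
$$
This can be achieved recursively, since $\theta_n$ involves only $\mu_n$ and $\mu_{n+1}$. The order of the choices depends on the case.

* In case (a), first apply Lemma 4.2 with $\eta_n=\beta_n^2|c_n|/4$. Then choose $\mu_n$ satisfying (8) and $\mu_n\|p_n\|_\infty\le2^{-n}$.
* In case (b), first choose $\mu_n$ satisfying (8). Then apply Lemma 4.2 with $\eta_n=\theta_n/(4\mu_n)$.

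In both cases $\mu_{n+1}\eta_n\le\theta_n/4$. Finally, take the paths from Lemma 4.1 with $\varepsilon_n$ so small that
$$
\|p_n\|_\infty\big(\mu_n\|p_n\|_\infty+\mu_{n+1}\|p_{n+1}\|_\infty\big)\varepsilon_n\le\theta_n/4 .\tag{9}
$$

**Step 3.** *The nonlinearity.* On $\ell^2$ let
$$
\nu_n(\xi)=\frac{\xi}{\max\{\|\xi\|,\gamma_n/2\}}.
$$
This map is bounded by $1$ and has Lipschitz constant $2/\gamma_n$. It is the gradient of the convex $C^1$ function $q_n$ that equals $\|\xi\|^2/\gamma_n$ for $\|\xi\|\le\gamma_n/2$ and $\|\xi\|-\gamma_n/4$ otherwise. Define
$$
\Phi(t,y)=\sum_n\sigma_n\mu_np_n(t)\,E_n(t)\,\nu_n\big(\Pi_nR_{n+1}(t)^*y+\gamma_ne_n\big).
$$
In case (a) the series converges uniformly, so $\Phi$ is bounded and continuous. In case (b), $\Phi$ is the gradient in $y$ of
$$
J(t,y)=\sum_n\sigma_n\mu_np_n(t)\,q_n\big(\Pi_nR_{n+1}(t)^*y+\gamma_ne_n\big).
$$
At each time at most one term is nonzero. So $J$ has the stated properties, with $\phi=\sum\mu_np_n\in L^1(I)$.

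**Step 4.** *The equation on $I_n$.* Suppose that a feasible pair exists on $[0,\delta]$. Its output satisfies
$$
y(t)=\int_0^t\tilde K(t-s)\Phi(s,y(s))\,ds .
$$
We consider only indices $n$ so large that $I_n\subset[0,\delta]$. For $t\in I_n$ put
$$
g(t)=\Pi_nR_{n+1}(t)^*y(t)+\gamma_ne_n,\qquad a(t)=\nu_n(g(t)),
$$
and let
$$
\xi_n=\int_{I_n}p_n(t)a(t)\,dt,\qquad b_n=\sigma_{n+1}\mu_{n+1}c_n\xi_{n+1}+\gamma_ne_n .
$$
The vectors $a(t)$ and $\xi_n$ lie in the unit ball of $\Pi_n\ell^2$. In particular $\xi_{n+1}\perp e_n$, so $\|b_n\|\ge\gamma_n$.

Put $k(t,s)=\mu_np_n(s)\big(\sigma_n\kappa^0(t-s)\big)^+$, and define $r$ on $I_n$ by
$$
g(t)=b_n+\int_{I_n\cap(0,t)}k(t,s)a(s)\,ds+r(t).\tag{10}
$$
We claim that
$$
\int_{I_n}p_n(t)\|r(t)\|\,dt\le\theta_n.\tag{11}
$$
Only the intervals $I_m$ with $m\ge n$ contribute to $y(t)$. The remainder consists of four errors, each contributing at most $\theta_n/4$ to (11):

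1. The intervals with $m\ge n+2$ contribute at most $2L\mu_{n+2}$, which is controlled by (8).
2. On $I_n\cup I_{n+1}$ we replace the operator kernels by the scalar kernels in (7). This error is controlled by (9).
3. On $I_{n+1}$ we replace $\kappa(t-s)$ by $c_n$. By (5), this costs at most $\mu_{n+1}\eta_n$.
4. On $I_n$ we discard the negative part of $\sigma_n\kappa^0$. This costs nothing in case (a), and at most $\mu_n\eta_n$ in case (b), by (6).

**Step 5.** *We prove that*
$$
\big\|\xi_n-b_n/\|b_n\|\big\|\le6\beta_n.\tag{12}
$$
In case (a) we have $k=0$ and $\nu_n(b_n)=b_n/\|b_n\|$. By (10) and (11), the left side of (12) is at most $2\theta_n/\gamma_n=2\beta_n$.

In case (b) let $Z=\{t\in I_n:\|r(t)\|>\beta_n\gamma_n\}$. By (11),
$$
\int_Zp_n\le\frac{\beta_n\gamma_n}{L\mu_n}\le\beta_n .
$$
For $t\in I_n\setminus Z$ we can therefore rewrite (10) as
$$
g(t)=\tilde b(t)+\int_{(I_n\setminus Z)\cap(0,t)}k(t,s)a(s)\,ds,\qquad\|\tilde b(t)-b_n\|\le2\beta_n\gamma_n .\tag{13}
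$$

Let $\mathcal C$ be the cone generated by the closed ball with centre $b_n$ and radius $2\beta_n\gamma_n$. This ball does not contain $0$, so $\mathcal C$ is closed and convex. The distance to $\mathcal C$ is sublinear, and $k\ge0$. Hence, for $t\in I_n\setminus Z$,
$$
\operatorname{dist}(a(t),\mathcal C)\le\frac2{\gamma_n}\operatorname{dist}(g(t),\mathcal C)
\le\frac2{\gamma_n}\int_{(I_n\setminus Z)\cap(0,t)}k(t,s)\operatorname{dist}(a(s),\mathcal C)\,ds .
$$
Since $k$ is bounded, Gronwall's inequality gives $a(t)\in\mathcal C$ on $I_n\setminus Z$.

Every element of $\mathcal C$ has nonnegative inner product with $b_n$. So (13) yields
$$
\|g(t)\|\ge\|b_n\|-2\beta_n\gamma_n\ge\gamma_n/2\qquad\text{on }I_n\setminus Z.
$$
On this set, $a(t)$ is thus a unit vector of $\mathcal C$, and it lies within $4\beta_n\gamma_n/\|b_n\|\le4\beta_n$ of $b_n/\|b_n\|$. The set $Z$ contributes at most $2\beta_n$ to the left side of (12). This proves (12).

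**Step 6.** *The contradiction.* By (12), $1-6\beta_n\le\|\xi_n\|\le1$. Put $s_n=\sigma_{n+1}\operatorname{sgn}c_n$. The vector $b_n$ is a positive multiple of $s_n\xi_{n+1}+\beta_ne_n$, whose norm differs from $1$ by at most $6\beta_{n+1}+\beta_n=4\beta_n$. Using (12) again, we obtain
$$
\|\xi_n-s_n\xi_{n+1}\|\le11\beta_n .
$$
After multiplication by suitable signs, $(\xi_n)$ is therefore a Cauchy sequence. Its limit has norm one and belongs to $\bigcap_n\Pi_n\ell^2=\{0\}$, which is impossible. $\square$

We can now state the main result.

**Theorem 4.4.** *Let $U$ be a separable Hilbert space. System (2) has a feasible pair for every admissible $(J,\mathcal U)$ and every $x^0\in V$ if and only if (HC) holds.*

*Proof.* Sufficiency is Theorem 3.2. If (HC) fails, then one of $K_B$ and $K_G$ is $\delta$-compact for no $\delta$. The corresponding data in Theorem 4.3 are admissible and have no feasible pair. $\square$

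**Remark 4.5.** The feedback in Theorem 4.3(a) satisfies the growth conditions of [4]. The potential in part (b) uses our wider class $\phi\in L^1$, and we do not claim that its gradient can always be chosen with a square integrable bound. We also leave open the necessity of the condition on $K_B$ when $U$ is reflexive but not a Hilbert space.

## 5. Existence of Optimal State–Control Pairs

For $j=1,\dots,q$ consider the costs
$$
\mathcal I_j(x,u)=\int_0^T\ell_j(t,Cx(t),u(t))\,dt
$$
under the following conditions.

(H$\ell$1) Each $\ell_j:I\times Y\times U\to(-\infty,+\infty]$ is Borel and is bounded below by an integrable function of $t$.

(H$\ell$2) For a.e. $t$ and each $j$, the multimap
$$
y\mapsto\mathcal Q_j(t,y)=\{(r,u)\in\mathbb R\times U:u\in\mathcal U(t,y),\ r\ge\ell_j(t,y,u)\}
$$
has the Cesari property on $Y$.

**Theorem 5.1.**

(a) *Let $K$ be $T$-compact, let $(J,\mathcal U)$ be admissible, and let (H$\ell$1) and (H$\ell$2) hold. For every $x^0$ and all $\lambda_1,\dots,\lambda_q>0$, the functional $\sum_j\lambda_j\mathcal I_j$ attains its infimum over the feasible pairs. If the infimum is finite, every minimizer is Pareto optimal.*

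(b) *Let $U$ be a separable Hilbert space, and suppose that $K$ is not $T$-compact. Then there are admissible $(J,\mathcal U)$ and one continuous integrand $\ell(t,y)\ge0$, satisfying (H$\ell$1) and (H$\ell$2), such that for $x^0=0$ feasible pairs exist but none is optimal.*

*Proof.* (a) Feasible pairs exist by Theorem 3.2, and we may assume that the infimum is finite. Take a minimizing sequence $(x_n,u_n)$, with $w_n=(u_n,f_n)$ and $y_n=Cx_n$.

By Gronwall's inequality the $y_n$ are uniformly bounded, so all $w_n$ lie in one set $D_\psi$. By Lemma 2.4, we may pass to a subsequence such that $w_n\rightharpoonup w=(u,f)$ in $L^1$ and
$$
y_n\to y:=CS(\cdot)x^0+\mathbb Fw\quad\text{a.e.}
$$
Lemmas 2.4(ii) and 3.1 show that $w$ solves (3), so it defines a feasible pair $(x,u)$. By (H$\ell$1), we may also assume that $\mathcal I_j(x_n,u_n)\to m_j\in\mathbb R$ for each $j$.

Choose convex combinations $\bar u_n$ of $\{u_k:k\ge n\}$ that converge to $u$ a.e. Fix $j$. Let $\bar r_n$ be the same combinations of the functions $\ell_j(\cdot,y_k,u_k)$, and put $r=\liminf\bar r_n$. Fatou's lemma gives $\int_0^Tr\le m_j$, so $r$ is finite a.e. For a.e. $t$ and every $\varepsilon>0$,
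$$
(r(t),u(t))\in\overline{\mathrm{co}}\,\mathcal Q_j(t,O_\varepsilon(y(t))).
$$
By (H$\ell$2), $r(t)\ge\ell_j(t,y(t),u(t))$ a.e. Thus $\mathcal I_j(x,u)\le m_j$ for every $j$, and $(x,u)$ is a minimizer. Pareto optimality follows because all weights are positive.

(b) Borwein and Wang [3] proved that every separable Banach space carries a $1$-Lipschitz function whose Clarke subdifferential is the closed dual unit ball at every point. Take such a function $j_i$ on each $Y_i$, put $J(t,y)=\sum_ij_i(y_i)$, and let $\mathcal U$ be the closed unit ball of $U$. These data are admissible, and every measurable $w$ with $\|w(t)\|\le1$ defines a feasible pair.

Apply Lemma 4.1 with $H=W\times Y$, $M(t)(w,y)=(0,K(t)w)$, $D=\{T\}$ and $\varepsilon_n=1/n$. Write $\zeta_k=(w_k,z_k)$ and $y_k=\mathbb Fw_k$. By orthogonality, $w_k(s)\rightharpoonup0$ for each $s$. Hence the $y_k$ are uniformly bounded and $y_k(t)\rightharpoonup0$ for each $t$. Lemma 4.1(ii) also gives
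$$
\langle y_k(t),z_k(t)\rangle\to\alpha(t):=\int_0^t\kappa(s)\,ds\qquad\text{in }L^1(I).
$$
The function $\alpha$ is continuous and not identically zero.

Take a compact injective operator $\Theta$ on $Y$, and put
$$
\ell(t,y)=\|\Theta y\|+\big(|\alpha(t)|-\|y\|\big)^+ .
$$
Condition (H$\ell$2) holds because $\ell$ is continuous and independent of $u$, and $\mathcal U$ is constant.

Along $y_k$, the integral of the first term tends to zero by compactness and dominated convergence. The integral of the second tends to zero because $\|y_k\|\ge|\langle y_k,z_k\rangle|$. So the infimum is $0$. A pair of cost $0$ would satisfy both $y=0$ and $\|y\|\ge|\alpha|$, which is impossible. $\square$

**Remark 5.2.** The two compactness conditions separate feasibility from optimality. The transport system of Example 2.7 has feasible pairs for all admissible data, by Theorem 3.2. By Theorem 5.1(b), some of its optimal control problems have no solution.

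**Remark 5.3.** Theorem 4.1 of [4] asserts that one feasible pair minimizes two costs simultaneously. Its proof starts from a common minimizing sequence, which need not exist. In (1), take scalar states, $T=1$, $A_i=0$, $B_i=1$, $J=0$ and $x^0=0$. Let $\mathcal U_1=[0,1]$ and $\mathcal U_2=\{\sin x_1\}$, with integrands $(x_1-t)^2$ and $x_2^2$. Each cost has minimum $0$. The first vanishes only for $x_1=t$, and then $x_2=1-\cos t$ makes the second positive. For this reason Theorem 5.1(a) is stated for weighted sums and Pareto optima.
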